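# Approximating Graph Edit Distance with a Single Layer of Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Graph Neural Networks (GNNs) with $O(\log n)$-bit messages can simulate the Weisfeiler-Lehman (WL) test on $n$-node graphs. However, that test fails on many non-isomorphic pairs, and it does not measure how far apart two graphs are. Sending $n$-bit identifiers preserves all information, at the cost of storing the whole adjacency matrix.

We show that messages of about $\sqrt n$ bits suffice. Every node draws a random vector of $\tilde O(\varepsilon^{-3}\sqrt n)$ bits and sums the vectors of its neighbors, once. For any two graphs, the resulting embeddings determine a *multiplicative* $(1+\varepsilon)$-approximation of their edit distance, together with a near-optimal alignment. This gives a linear sketch of $\tilde O(\varepsilon^{-3}n^{3/2})$ bits for graph edit distance. We also show that one layer needs $\Omega(\sqrt n)$ bits per node even to decide isomorphism, for every aggregate function. The dependence on $n$ is therefore optimal up to logarithmic factors.

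## 1 Introduction

A message passing GNN represents a graph by node embeddings, which are computed by aggregating messages from neighbors. Without node identifiers, such networks distinguish exactly the graphs that the WL test distinguishes [XHLJ19, MRF+19]. Aamand et al. [ACI+22] made this equivalence quantitative. They treated sum aggregation as a random linear hash of a neighborhood, and showed that $\Theta(\log n)$-bit messages are necessary and sufficient for a WL iteration.

The WL test is a proxy for a more basic task, which is to compare two graphs. The standard measure is the *graph edit distance*: the least number of edge insertions and deletions that make them isomorphic. GNNs are often trained to predict it [BDB+19, LGD+19], and random node features are known to take GNNs beyond WL [ACGL21, SYK21]. This suggests asking the question of [ACI+22] about the task itself. *How long must the messages be for node embeddings to determine the distance between two arbitrary graphs?*

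Embeddings of $o(n)$ bits per node discard almost all information about a dense graph. Moreover, they are computed before the correspondence between the nodes is known. Yet a multiplicative approximation must tell whether the best of $n!$ alignments misses ten edges or twenty.

**Our Results.** We answer this question for one layer, up to logarithmic factors (Table 1).

*Table 1: Message size and what the embeddings determine.*

| Construction | Layers | Message size | Guarantee |
|---|---|---|---|
| Aamand et al. [ACI+22] | up to $n$ | $O(\log n)$ | WL test |
| One-hot identifiers | 1 | $n$ | entire graph |
| This paper, upper bound | 1 | $\tilde O(\varepsilon^{-3}\sqrt n)$ | edit distance within $1+\varepsilon$ |
| This paper, lower bound | 1 | $\tilde\Omega(\sqrt n)$ | holds already for isomorphism |

Our main result (Theorem 9) uses a single sum of independent random features. The two graphs share no randomness, and no assumption is made on their structure or their distance. Since the layer is linear, it also gives a one-pass sketch for streams of edge insertions and deletions. We know of no earlier subquadratic linear sketch that approximates edit distance within a constant factor.

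Our lower bound (Theorem 11) allows identifiers, shared randomness, and any aggregate function. It applies to every approximation factor, because any multiplicative approximation decides isomorphism.

Both bounds concern the information in the embeddings. The procedure that compares two sets of embeddings is computationally unbounded, and in Theorem 9 it is obtained from the minimax theorem. We do not claim that it can be evaluated or learned efficiently. We leave open whether more layers allow polylogarithmic messages.

**Related work.** The closest work is [SGI26]. It gives a randomized one-pass algorithm for *exact* isomorphism based on linear sketches, with space polynomially below its lower bound for deterministic algorithms. Subquadratic sketches for distance zero are thus not new. Our contributions are the approximation at all distances and the randomized lower bound.

Isomorphism is much cheaper when one graph is known in advance [LM20], or when each of two parties holds a whole graph [MM18]. Property testers separate distance $0$ from distance $\varepsilon n^2$ [FM08, OS18]. Arora, Frieze and Kaplan [AFK02] obtain additive error $\varepsilon n^2$ with full access to both graphs. From these works we take the idea of guessing the images of a few sampled nodes, and from [FM08] the use of a birthday overlap between two samples. Loukas [Lou20] proves lower bounds for GNNs that output the isomorphism class. Our embeddings are instead compared jointly.

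Our first construction resembles tree approximations of matchings [IT03]. The second combines correlation rounding [RT12] with the information-theoretic analysis of posterior sampling [RV16], and passes to the worst case by minimax as in [BDKP15]. The lower bound uses hypercontractivity in the manner of [GKK+07], and strong data processing [AG76].

### 1.1 Preliminaries

**Notation.** Let $G,H$ be simple graphs on $[n]$ with adjacency matrices $A,B$. We assume that $n$ exceeds an absolute constant and that $1/n\le\varepsilon\le1$. The notation $\tilde O$ hides powers of $\log n$. The neighborhood $N(v)$ excludes $v$. Matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise.

Write $A_u$ for row $u$ of $A$. The *distance* between nodes $u,v$ of $G$ is $\|A_u-A_v\|_1$, and *diameter* always refers to this distance.

We identify a permutation $\sigma$ with the matrix satisfying $\sigma e_u=e_{\sigma(u)}$. Its cost is the number of ordered pairs $(u,w)$ with $A_{uw}\ne B_{\sigma(u)\sigma(w)}$. In terms of the symmetric bilinear form $\Phi(X,Y)=\operatorname{tr}(X^\top BYA)$,
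$$\operatorname{cost}(\sigma)=\|\sigma A-B\sigma\|_F^2=\|A\|_F^2+\|B\|_F^2-2\Phi(\sigma,\sigma).\tag{1}$$
Throughout, $\pi$ is a fixed minimizer and $\Delta=\operatorname{cost}(\pi)$ is twice the edit distance.

**One-layer GNNs.** Each node of each graph independently draws an integer vector $x_v$ from a distribution depending only on $n$ and $\varepsilon$. Its embedding is
$$h_v=\Big(x_v,\ \sum_{w\in N(v)}x_w\Big).$$
A randomized *comparator* receives the two lists of embeddings. Node names carry no information, so it could equally receive two multisets and order them at random.

**Definition 1 (Approximation).** The GNN and comparator give an $\alpha$-*approximation* if, for all $G,H$, with probability at least $2/3$ the comparator outputs $\sigma$ and $\hat\Delta$ with $\operatorname{cost}(\sigma)\le\alpha\Delta$ and $\Delta/\alpha\le\hat\Delta\le\alpha\Delta$.

Our features consist of independent blocks of two standard kinds. The following lemmas are proved in Appendix A.

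**Lemma 2 (Probes).** *Let $d\ge1$ and $q\in(0,1]$, where either $q=1$ or $qd\ge C\ln n$ for a large constant $C$. There is a block of $O(qd\log n)$ bits, called a $(d,q)$-probe, that reveals a set $W$ containing each node independently with probability $q$. With probability $1-n^{-10}$ it also reveals a set of "near" pairs of nodes such that:*

1. *every pair at distance at most $d$ is near, and every near pair is at distance at most $4d$;*
2. *for every near pair $u,v$, the comparator learns $A_u-A_v$ on the coordinates in $W$.*

**Lemma 3 (Selection).** *There is a block of $O(\varepsilon^{-2}(h+\log n))$ bits with the following property. For any list of at most $2^h$ permutations chosen independently of the block, with probability $1-1/n$ the comparator estimates all their costs within a factor $1\pm\varepsilon/10$.*

Suppose a probe reveals $W$ in $G$ and $W'$ in $H$. The *trace* of a permutation $\sigma$ on this probe is
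$$\{(w,\sigma(w)):\ w\in W,\ \sigma(w)\in W'\}.$$
For fixed $\sigma$, each $w$ appears in the trace independently with probability $q^2$.

### 1.2 Overview of Our Techniques

By Lemma 3, the comparator can try all values of about $\sqrt n$ bits of *advice* and then select the best resulting permutation. The advice will consist of traces of the unknown optimum.

**Construction 1 (Section 2).** Suppose a group of nodes of diameter $d$ in $G$ has been paired with such a group in $H$. To split both groups consistently, we need aligned columns of density about $(\log n)/d$. Two independent samples of density $q\approx\sqrt{(\log n)/d}$ overlap in such a set. A difference of two rows in a group has only $\tilde O(\sqrt d)$ sampled nonzeros, so a probe recovers it. Naming the overlap takes $\tilde O(n/d)$ bits of advice. We repeat this until $d\approx\sqrt n$, where row differences can be recovered completely. The optimum respects the resulting hierarchy except for a few nodes at each scale.

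**Construction 2 (Section 3).** To get within $1+\varepsilon$ we must also place these exceptional nodes well. There are too many to list in the advice, and their placements interact quadratically. We fix a prior on instances and draw a permutation from the posterior law of the optimum. Each further trace reveals a linear approximation of the objective. If the sampled permutation is noticeably worse than the optimum, then the next round is informative about the placements of individual exceptional nodes. Each such placement has only $O(\log n)$ entropy, so this cannot happen for long.

## 2 First Construction: Polylogarithmic Approximation

Fix $k\ge\sqrt n$. Let $d_j=n/4^j$, and let $L\ge0$ be the least integer with $d_L\le k$.

A *hierarchy* is a sequence of partitions $\mathcal P_0=\{[n]\},\mathcal P_1,\dots,\mathcal P_L$, each refining the previous one. The pair $(A,B)$ is *compatible* with it if every class of $\mathcal P_j$ has diameter at most $d_j$ in both graphs. For a permutation $\tau$, let $n_j(\tau)$ count the nodes $u$ for which $u$ and $\tau(u)$ lie in different classes of $\mathcal P_j$. Define
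$$\lambda(\tau)=\sum_{j=0}^{L-1}d_j\,n_{j+1}(\tau).$$

**Implementation.** Put $K_0=100\ln n$ and $q_j=\sqrt{K_0/d_j}$. The features contain one $(d_L,1)$-probe and, for each $j<L$, a $(d_j,q_j)$-probe and a $(d_j/16,q_j)$-probe. The advice is the trace of $\pi$ on each $(d_j,q_j)$-probe. Let $T_j$ be the set of nodes of $G$ in this trace.

The comparator builds families $\mathcal F_j$ of pairs $(C,C')$. The sets $C$ are disjoint sets of nodes of $G$, and the sets $C'$ are disjoint sets of nodes of $H$. It starts with $\mathcal F_0=\{([n],[n])\}$, and obtains $\mathcal F_{j+1}$ by processing each $(C,C')\in\mathcal F_j$ as follows.

1. Call $w\in T_j$ *visible* if column $w$ of $A$ is nonconstant on $C$ and column $\pi(w)$ of $B$ is nonconstant on $C'$.
2. Split $C$ by the pattern $(A_{uw})_{w\text{ visible}}$, and split $C'$ by the pattern $(B_{v\pi(w)})_{w\text{ visible}}$. Pair the parts with equal patterns, allowing empty parts.
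3. Prune each part to a largest subset whose nodes are pairwise near in the $(d_j/16,q_j)$-probe.

Say that a permutation $\sigma$ *matches* $u$ at level $j$ if $u\in C$ and $\sigma(u)\in C'$ for some $(C,C')\in\mathcal F_j$. Let $N_j(\sigma)$ count the nodes it does not match. The comparator chooses $\rho$ minimizing $\sum_jd_jN_j(\rho)$.

It then renames the nodes of $H$ by $\rho^{-1}$, which replaces $B$ by $\rho^\top B\rho$ and the optimum $\pi$ by $\rho^{-1}\pi$. The classes of $\mathcal P_j$ are the nonempty sets $C\cap\rho^{-1}(C')$ for $(C,C')\in\mathcal F_j$, with all remaining nodes as singletons. If incorrect advice makes some step impossible, that advice is discarded.

**Correctness of Construction.**

**Lemma 4.** *With probability at least $0.9$, the correct advice has $\tilde O(1+n/k)$ bits and yields a compatible hierarchy with $\lambda(\rho^{-1}\pi)\le720LK_0\Delta$.*

*Proof.* Each $T_j$ is an independent sample of nodes at rate $K_0/d_j$. With probability $1-o(1)$, all probes succeed and the following hold for every $j<L$:

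- $|T_j|\le2nK_0/d_j$;
- any two rows of $A$ at distance more than $d_j/16$ differ on $T_j$;
- any two rows of $B$ at distance more than $d_j/16$ differ on $\pi(T_j)$.

The first property is a Chernoff bound, and it bounds the advice length. The other two fail for a given pair with probability at most $e^{-K_0/16}$. Assume all these events.

By Step 3 and Lemma 2, the sets in $\mathcal F_j$ have diameter at most $d_j$. So the comparator knows the differences between their rows on the sampled columns. These differences show whether a $0/1$ column is constant on the set, and determine it if it is not. Hence Steps 1 and 2 can be carried out.

Let $X_j$ count the nodes $u$ with $A_{uw}\ne B_{\pi(u)\pi(w)}$ for some $w\in T_j$. Call $u$ *clean* if it is not such a node and $\pi$ matches it at level $j$. For a clean node, Step 2 puts $u$ and $\pi(u)$ in paired parts.

Consider two clean nodes $u,v$ in the same part, and any $w\in T_j$. If $w$ is visible, or column $w$ is constant on $C$, then $A_{uw}=A_{vw}$. Otherwise column $\pi(w)$ is constant on $C'$, and
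$$A_{uw}=B_{\pi(u)\pi(w)}=B_{\pi(v)\pi(w)}=A_{vw}.$$
Thus $u,v$ agree on $T_j$, and their images agree on $\pi(T_j)$. Both pairs are therefore near in Step 3.

It follows that pruning removes from each part of $G$ at most as many nodes as it has non-clean nodes. The same holds in $H$ for images of non-clean nodes. A node that is unmatched at level $j+1$ is non-clean, or was pruned, or its image was pruned. Hence
$$N_{j+1}(\pi)\le3\big(N_j(\pi)+X_j\big).$$
Multiply by $d_{j+1}=d_j/4$ and sum over $j$. Since $N_0(\pi)=0$, this gives $\sum_jd_jN_j(\pi)\le3\sum_jd_jX_j$.

Unconditionally, $\mathbb E X_j\le\Delta K_0/d_j$. By Markov's inequality, $\sum_jd_jX_j\le20LK_0\Delta$ with probability at least $0.95$.

Finally, put $\tau=\rho^{-1}\pi$. If $\pi$ matches $u$ at level $j$, and $\rho$ matches both $u$ and $\tau(u)$, then $u$ and $\tau(u)$ lie in the same set $C\cap\rho^{-1}(C')$. Thus $n_j(\tau)\le N_j(\pi)+2N_j(\rho)$. By the choice of $\rho$,
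$$\lambda(\tau)=4\sum_{j\ge1}d_jn_j(\tau)\le12\sum_jd_jN_j(\pi)\le720LK_0\Delta.$$
The partitions are nested because each pair in $\mathcal F_{j+1}$ lies inside a pair in $\mathcal F_j$. ∎

**Splitting a permutation by scale.** Fix a compatible hierarchy and a permutation $\tau$. Let $\tau_j(u)$ be the first of $\tau(u),\tau^2(u),\dots$ that lies in the $\mathcal P_j$-class of $u$. Then $\tau_j$ is a permutation preserving every class of $\mathcal P_j$, and $\tau_0=\tau$. For $j<L$ put
$$D_j(\tau)=\tau_j-\tau_{j+1}.$$
Column $u$ of $D_j(\tau)$ vanishes if $u$ and $\tau(u)$ share a class of $\mathcal P_{j+1}$. So there are at most $n_{j+1}(\tau)$ nonzero columns, each a difference of two unit vectors.

Call a matrix *$j$-balanced* if it is block diagonal with respect to $\mathcal P_j$ and all its row and column sums vanish. The matrix $D_j(\tau)$ is $j$-balanced, and $\tau_L-I$ is $L$-balanced.

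Obtain $A^{(j)}$ from $A$ by subtracting from each row the first row of its $\mathcal P_j$-class, and define $B^{(j)}$ likewise. Their rows have entries in $\{0,\pm1\}$ and at most $d_j$ nonzeros. For every $j$-balanced $D$ and every matrix $Y$,
$$\Phi(D,Y)=\sum_{v,u}D_{vu}\,B_vYA_u^\top=\langle D,\Gamma_j(Y)\rangle,\qquad\text{where }\ \Gamma_j(Y)=B^{(j)}Y(A^{(j)})^\top.\tag{2}$$
The subtracted rows cancel because each block of $D$ has zero row and column sums.

**Complexity of the GNN.** Take $k=\sqrt n$. The probes use $\tilde O(\sqrt n)$ bits, and the $(d_L,1)$-probe reveals $A^{(L)}$ and $B^{(L)}$.

If $\sigma$ preserves the classes of $\mathcal P_L$, then by (1) and (2) the comparator can compute
$$\operatorname{cost}(\sigma)-\operatorname{cost}(I)=-2\Phi(\sigma-I,\sigma+I).$$
It can therefore find the best such $\sigma$. One candidate is $\tau_L$, where $\tau=\rho^{-1}\pi$. Passing from $\tau_j$ to $\tau_{j+1}$ moves at most $n_{j+1}(\tau)$ images, each by distance at most $d_j$. Accounting for rows and then for columns gives $\operatorname{cost}(\tau_L)\le\Delta+2\lambda(\tau)$.

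There are $2^{\tilde O(\sqrt n)}$ advice strings, each producing one permutation. Lemma 3 with $\varepsilon=1$ selects among them, and we obtain the following.

**Theorem 5.** *A one-layer GNN with $\tilde O(\sqrt n)$-bit messages gives an $O(\log^2n)$-approximation of graph edit distance.*

## 3 Second Construction: $(1+\varepsilon)$-Approximation via Posterior Sampling

The loss in Theorem 5 comes from discarding the matrices $D_j(\tau)$. We now optimize over them as well.

**Implementation.** For a large constant $C_1$, set
$$k=\varepsilon^{-3}\sqrt n,\qquad\eta=\frac{\varepsilon}{C_1\ln^2n},\qquad K=40\eta^{-2}\ln n,\qquad t=\lceil\eta^{-2}\ln n\rceil.$$
Since $n$ is large, $K\le d_j$ for all $j<L$. The features consist of:

1. the probes of Section 2, with this value of $k$;
2. for each $i\in[t]$ and $j<L$, a $(d_j,\sqrt{K/d_j})$-probe, with sets $W_{ij}$ in $G$ and $W'_{ij}$ in $H$;
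3. a selection block from Lemma 3.

We call $i$ a *round*, although all these blocks are aggregated in the same layer.

Given a compatible hierarchy, define the comparator's *view* to consist of $A^{(L)}$, $B^{(L)}$ and $\Xi_1,\dots,\Xi_t$. Here $\Xi_i$ contains, for every $j<L$, the sets $W_{ij},W'_{ij}$, the columns of $A^{(j)}$ in $W_{ij}$, and the columns of $B^{(j)}$ in $W'_{ij}$. The view is available whenever the probes succeed.

For every advice string of Section 2, the comparator builds the hierarchy and applies the next lemma. It undoes the renaming, pools the resulting lists, and outputs the permutation of least estimated cost together with its estimate.

**Correctness of Construction.**

**Lemma 6.** *For every hierarchy there is a randomized algorithm that maps a view to a list $\mathcal L$ of $2^{\tilde O(tKn/k)}$ permutations, such that for every compatible $(A,B)$ and every permutation $\tau$,*
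$$\mathbb E\min_{\sigma\in\mathcal L}\operatorname{cost}(\sigma)\le\operatorname{cost}(\tau)+288\,\eta\,\lambda(\tau).$$

We need two auxiliary lemmas. The first says that a trace determines $\Gamma_j$ approximately. In this section, a trace with more than $2nK/d_j$ pairs is replaced by the empty set.

**Lemma 7.** *Fix $i\in[t]$, $j<L$ and a permutation $\sigma$. From $\Xi_i$ and the trace of $\sigma$ on $(W_{ij},W'_{ij})$ one can compute a matrix $\hat\Gamma_j(\sigma)$ with*
$$\|\hat\Gamma_j(\sigma)\|_\infty\le d_j,\qquad\mathbb E\|\hat\Gamma_j(\sigma)-\Gamma_j(\sigma)\|_\infty\le2\eta d_j.$$

*Proof.* The entry $\Gamma_j(\sigma)_{vu}=\sum_wA^{(j)}_{uw}B^{(j)}_{v\sigma(w)}$ has at most $d_j$ nonzero terms, each $\pm1$. Sum the terms that lie in the trace, multiply by $d_j/K$, and clip to $[-d_j,d_j]$.

Terms are sampled independently at rate $K/d_j$. By Bernstein's inequality, the error exceeds $\eta d_j$ with probability at most $2e^{-\eta^2K/3}$. The trace is too large with probability at most $e^{-K/3}$. So all $n^2$ errors are at most $\eta d_j$ with probability $1-n^{-10}$, and they never exceed $2d_j$. ∎

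The second lemma bounds correlation by information. It matters that the bound scales with the number $N$ of nonzero columns, which may be far below $n$. Information is measured in nats in this section.

**Lemma 8.** *Let $D,D',M$ be random $n\times n$ matrices, and let $J$ be a random variable. Suppose $D$ has at most $N$ nonzero columns, each of $\ell_1$-norm at most $2$, and $\|M\|_\infty\le3d$. Suppose that, given $J$, the matrix $D'$ has the law of $D$ and is independent of $M$. Then*
$$|\mathbb E\langle D-D',M\rangle|\le12d\sqrt{N\sum_uI(De_u;M\mid J)}.$$

*Proof.* Fix $u$, and let $P,Q$ be the laws of $(J,M,De_u)$ and $(J,M,D'e_u)$. Then
$$\sum(\sqrt P-\sqrt Q)^2\le\mathrm{KL}(P\|Q)=I(De_u;M\mid J).$$
The event $E$ that the last component is nonzero has the same probability $p_u$ under both laws. By Cauchy–Schwarz,
$$\sum_E|P-Q|\le\Big(\sum_E(\sqrt P+\sqrt Q)^2\Big)^{1/2}\Big(\sum(\sqrt P-\sqrt Q)^2\Big)^{1/2}\le2\sqrt{p_u\,I(De_u;M\mid J)}.$$
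The contribution of column $u$ to the inner product vanishes outside $E$ and is at most $6d$ in absolute value. Sum over $u$, and apply Cauchy–Schwarz with $\sum_up_u\le N$. ∎

*Proof of Lemma 6.* We may fix the numbers $n_j=n_j(\tau)$, and take the union of the lists over their $(n+1)^L$ possible values. This also fixes $\lambda=\lambda(\tau)$.

*Reduction to a prior.* Consider the following finite zero-sum game. One player chooses a map from views to lists of the allowed size. The other chooses a compatible $(A,B)$ and a permutation $\tau$ with the given numbers $n_j$. The first player pays $\mathbb E\min_{\sigma\in\mathcal L}\operatorname{cost}(\sigma)-\operatorname{cost}(\tau)$. By the minimax theorem, it suffices to achieve expected payment $288\eta\lambda$ against each known prior on $(A,B,\tau)$. Fix such a prior.

*The list.* Let $J_0=(A^{(L)},B^{(L)})$. For $i=1,\dots,t$, use fresh randomness to draw $\sigma_i$ from the conditional law of $\tau$ given $J_{i-1}$, and put
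$$J_i=\big(J_{i-1},\ \sigma_i,\ \Xi_i,\ \Theta_i(\tau)\big).$$
Here $\Theta_i(\tau)$ consists of the traces of $\tau$ and $\tau_L$ on all probes of round $i$.

The only inputs to this process outside the view are the traces, which take $\tilde O(tKn/k)$ bits in total. The algorithm runs the process for every value of these bits, abandoning a run if it must condition on an impossible event. It lists all the permutations $\sigma_i$ produced. It remains to show that, in the run with the true traces,
$$\frac1t\sum_{i=1}^t\mathbb E\big[\operatorname{cost}(\sigma_i)-\operatorname{cost}(\tau)\big]\le288\eta\lambda.\tag{3}$$

*The information budget.* For $j<L$ define
$$\iota_{ij}=\sum_uI\big(D_j(\tau)e_u;\,J_i\mid J_{i-1}\big).$$
Let $p_u$ be the probability that column $u$ of $D_j(\tau)$ is nonzero, so that $\sum_up_u\le n_{j+1}$. This column has at most $n^2$ nonzero values, so its entropy is at most $p_u\ln(e/p_u)+2p_u\ln n$. The chain rule and concavity give
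$$\sum_{i=1}^t\iota_{ij}\le4n_{j+1}\ln n.\tag{4}$$
When $n_{j+1}=0$, both sides vanish.

*The finest scale.* Write $\tau=Z(\tau)+Y(\tau)$, where
$$Y(\tau)=\tau_L-I,\qquad Z(\tau)=I+\tau-\tau_L=I+\sum_{j<L}D_j(\tau).$$
Then $\Phi(\tau,\tau)=\Phi(Z,Z)+\Phi(Y,2Z+Y)$. By (2), the last term is a function of $(\tau,J_0)$. The pairs $(\tau,J_0)$ and $(\sigma_i,J_0)$ have the same law, so this term has the same expectation for $\tau$ and for $\sigma_i$.

Fix $i$, and write $J=J_{i-1}$ and $\sigma=\sigma_i$. Let $\sigma'$ be another independent sample from the law of $\tau$ given $J$. By (1) and the symmetry of $\Phi$,
$$\begin{aligned}\tfrac12\,\mathbb E[\operatorname{cost}(\sigma)-\operatorname{cost}(\tau)]={}&\mathbb E\,\Phi\big(Z(\tau)-Z(\sigma),\,Z(\tau)\big)\\&+\mathbb E\,\Phi\big(Z(\tau)-Z(\sigma'),\,Z(\sigma)\big)\\&-\mathbb E\,\Phi\big(Z(\sigma)-Z(\sigma'),\,Z(\sigma)\big).\end{aligned}\tag{5}$$

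*The other scales.* By (2), each term of (5) is a sum over $j<L$ of expressions $\mathbb E\langle D-D',\Gamma_j(Z)\rangle$ with $\|D-D'\|_1\le4n_{j+1}$.

The matrix $Z$ is a signed sum of three permutations, all independent of the sets of round $i$. Let $\hat\Gamma_j(Z)$ be the corresponding signed sum of their estimates from Lemma 7. Its entries are at most $3d_j$ in absolute value. Replacing $\Gamma_j(Z)$ by $\hat\Gamma_j(Z)$ changes the expression by at most $24\eta d_jn_{j+1}$.

We now apply Lemma 8 to the three terms, with the following choices.

| Term | $D$ | $D'$ | $M$ |
|---|---|---|---|
| first | $D_j(\tau)$ | $D_j(\sigma)$ | $\hat\Gamma_j(Z(\tau))$ |
| second | $D_j(\tau)$ | $D_j(\sigma')$ | $\hat\Gamma_j(Z(\sigma))$ |
| third | $D_j(\sigma)$ | $D_j(\sigma')$ | $\hat\Gamma_j(Z(\sigma))$ |

In each row, given $J$, the matrix $D'$ has the law of $D$ and is independent of $M$. We claim that $\sum_uI(De_u;M\mid J)\le\iota_{ij}$ in each row.

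In the first two rows this holds because $M$ is a function of $J_i$. For the third, let $\mathcal W$ denote the sets of round $i$. The matrix $M$ is a function of $(A,B,\mathcal W,\Theta_i(\sigma))$, and $(A,B)$ is independent of $(\sigma,\mathcal W)$ given $J$. Moreover, $(J,\sigma,\mathcal W)$ and $(J,\tau,\mathcal W)$ have the same law. Therefore
$$\begin{aligned}I(D_j(\sigma)e_u;M\mid J)&\le I(D_j(\sigma)e_u;\mathcal W,\Theta_i(\sigma)\mid J)\\&=I(D_j(\tau)e_u;\mathcal W,\Theta_i(\tau)\mid J)\\&\le I(D_j(\tau)e_u;J_i\mid J),\end{aligned}$$
which proves the claim. Substituting into (5),
$$\mathbb E[\operatorname{cost}(\sigma_i)-\operatorname{cost}(\tau)]\le6\sum_{j<L}d_j\Big(12\sqrt{n_{j+1}\iota_{ij}}+24\eta\,n_{j+1}\Big).$$
By (4) and concavity, the average of $\sqrt{n_{j+1}\iota_{ij}}$ over $i$ is at most $2n_{j+1}\sqrt{(\ln n)/t}\le2\eta n_{j+1}$. This gives (3). ∎

We can now prove correctness. Condition on the probes of Section 2, and assume the conclusion of Lemma 4. The sets $W_{ij},W'_{ij}$ are still independent samples, also after renaming the nodes of $H$.

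Apply Lemma 6 to $\tau=\rho^{-1}\pi$. For large $C_1$, the nonnegative variable $\min_{\sigma\in\mathcal L}\operatorname{cost}(\sigma)-\Delta$ has expectation at most
$$288\eta\cdot720LK_0\Delta\le\varepsilon\Delta/100.$$
By Markov's inequality, it is at most $\varepsilon\Delta/10$ with probability at least $0.9$. This includes the case $\Delta=0$.

The additional probes and the selection step fail with probability $o(1)$. So with probability at least $0.8-o(1)$, the selected permutation has cost at most
$$\frac{(1+\varepsilon/10)^2}{1-\varepsilon/10}\,\Delta\le(1+\varepsilon)\Delta,$$
and its estimate lies between $(1-\varepsilon/10)\Delta$ and $(1+\varepsilon/10)^2\Delta$.

**Complexity of the GNN.** We count the three kinds of features.

1. The probes of Section 2 use $\tilde O(k)=\tilde O(\varepsilon^{-3}\sqrt n)$ bits.
2. The additional probes use $\tilde O(t\sqrt{Kn})=\tilde O(\varepsilon^{-3}\sqrt n)$ bits.
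3. The pooled list has size $2^h$ with $h=\tilde O(tKn/k)=\tilde O(\varepsilon^{-1}\sqrt n)$. The selection block therefore uses $\tilde O(\varepsilon^{-3}\sqrt n)$ bits.

This completes the proof of our main result.

**Theorem 9.** *A one-layer GNN with sum aggregation, whose messages and embeddings have $\tilde O(\varepsilon^{-3}\sqrt n)$ bits, gives a $(1+\varepsilon)$-approximation of graph edit distance on all pairs of $n$-node graphs.*

Pooling the lists from $O(\log n)$ independent copies, and enlarging the selection block, reduces the failure probability to $1/\mathrm{poly}(n)$. An edge update adds or subtracts one feature vector at each endpoint, so we also obtain the following.

**Corollary 10.** *In one pass over a stream of edge insertions and deletions defining two simple graphs, one can maintain a linear sketch of $\tilde O(\varepsilon^{-3}n^{3/2})$ bits, including its randomness, that determines a $(1+\varepsilon)$-approximation of their edit distance with high probability.*

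**Remark.** The same proof approximately minimizes $\operatorname{cost}(\sigma)+\psi(\sigma)$ for any fixed $\psi\ge0$ known to the comparator, such as a cost for mismatched node labels. Take $\pi$ to minimize the sum, and note in Lemma 6 that $\psi(\sigma_i)$ and $\psi(\tau)$ have the same expectation.

## 4 Lower Bound

A *one-layer scheme with $b$-bit aggregates* draws a random string $\omega$ independently of the input. This string determines two functions $f,f':2^{[n]}\to\{0,1\}^b$. The comparator receives $\omega$ and the values $f(N_G(v))$ and $f'(N_H(v))$ for all $v$.

The string $\omega$ may include all node features. The model therefore covers identifiers, shared randomness, any aggregate function of the neighbors' features, and any subsequent combine function. Summing integer vectors increases their length by a factor $O(\log n)$, so a bound on $b$ also bounds the message size.

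**Theorem 11.** *If a one-layer scheme with $b$-bit aggregates decides isomorphism of every pair of $n$-node graphs with probability at least $2/3$, then $b=\Omega(\sqrt n)$.*

The aggregates must reveal $\Omega(n)$ bits about a hidden isomorphism, and we show that they reveal only $O(b^2)$. We use two lemmas, proved in Appendix B. From here on, information is measured in bits.

**Lemma 12.** *Let $F,F':\{\pm1\}^m\to\{0,1\}^\ell$, where $\ell\ge2$ and $32\ell^2\le m$. Let $a$ be uniform in $\{\pm1\}^m$, and let $g$ be an independent uniform signed permutation of the coordinates. Then $I(F(a);F'(ga)\mid g)\le1+64\ell^2/m$.*

**Lemma 13.** *Let $S$ be uniform in $\{\pm1\}^{m\times m}$. Let $U_i$ be an $\ell$-bit function of row $i$. Let $V_j$ be an $\ell$-bit function of column $j$, with the same function for all $j$. Then $I(U;V)\le3\ell^2$.*

*Proof of Theorem 11.* Take the largest even $m$ with $4m+3\le n$. For $S\in\{\pm1\}^{m\times m}$, the graph $G_S$ has nodes $u_i^\pm$ and $v_j^\pm$, with $u_i^a$ adjacent to $v_j^c$ exactly when $ac=S_{ij}$. The other nodes are isolated. To *mark* a node $u_i^a$ and a node $v_j^c$, we attach one fixed spare node as a leaf to the first, and two others to the second.

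Choose $S$ uniformly. Independently choose $\gamma=(\alpha,\beta,y,z)$, consisting of two uniform permutations of $[m]$ and two uniform sign vectors. Define
$$S'_{\alpha(i)\beta(j)}=y_iz_jS_{ij}.$$
The map $u_i^a\mapsto u_{\alpha(i)}^{ay_i}$, $v_j^c\mapsto v_{\beta(j)}^{cz_j}$ is an isomorphism from $G_S$ to $G_{S'}$.

For $i\in[m]$, mark $u_i^+,v_1^+$ in $G_S$ and $u_{\alpha(i)}^+,v_{\beta(1)}^{z_1}$ in $G_{S'}$. If $y_i=1$, the marked graphs are isomorphic. If $y_i=-1$, the two marked nodes are adjacent in exactly one of the graphs. Every isomorphism preserves the marks, so in this case the graphs are not isomorphic.

Let $U_i$ contain the aggregates at $u_i^+$ and $u_i^-$, both marked and unmarked, and the product of the entries in row $i$. This is a function of that row with $\ell=4b+1$ bits. Define $V_j$ likewise for column $j$, and put $\Sigma=(U,V)$. Define $\Sigma'=(U',V')$ from $S'$ using $f'$. We may assume $b\ge1$, and also $32\ell^2\le m$, since otherwise we are done.

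*The summaries reveal many bits.* Let $\theta=(\alpha,\beta,z)$. From $(\Sigma,\Sigma',\theta)$ we can simulate the comparator on each marked pair, and so predict each $y_i$ with probability at least $2/3$. Fix the scheme's randomness so that this holds on average over $i$. Fano's inequality, concavity and the independence of the $y_i$ give
$$I(y;\Sigma,\Sigma'\mid\theta)\ge0.08\,m.\tag{6}$$

*The summaries reveal few bits.* Each of $\Sigma,\Sigma'$ is separately independent of $\gamma$. Hence
$$I(y;\Sigma,\Sigma'\mid\theta)=I(\Sigma;\Sigma'\mid\gamma)-I(\Sigma;\Sigma'\mid\theta).\tag{7}$$
The row and column products of $S$ have joint entropy $2m-1$ and are part of $\Sigma$. Since $m$ is even, $(\Sigma',\theta)$ determines them up to the single sign $\prod_iy_i$. Thus $I(\Sigma;\Sigma'\mid\theta)\ge2m-2$.

Subadditivity of entropy gives
$$I(\Sigma;\Sigma'\mid\gamma)\le I(U;U'\mid\gamma)+I(V;V'\mid\gamma)+I(U,U';V,V'\mid\gamma).$$
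Given $\gamma$, the pairs $(U_i,U'_{\alpha(i)})$ are independent. Row $\alpha(i)$ of $S'$ is a uniform signed permutation of row $i$ of $S$. By Lemma 12, the first term is at most $m+64\ell^2$. The same bound holds for the second term.

For the third term, negating a column only reorders the four aggregates in its summary and preserves its product. So, given $\gamma$, the pair $(V_j,V'_{\beta(j)})$ is equivalent to a $2\ell$-bit function of column $j$ of $S$, with the same function for all $j$. Lemma 13 bounds this term by $12\ell^2$.

Combining these bounds with (6) and (7) gives $0.08m\le2+140\ell^2$. Hence $b=\Omega(\sqrt n)$. ∎

## A Omitted Proofs of Section 1

*Proof of Lemma 2.* Let $s=\lfloor2qd\rfloor$. Each node joins $W$ with probability $q$ and records this in one bit. It then draws a uniform vector in $\{0,1,2\}^m$ if it joined, and uses the zero vector otherwise. Let $R$ be the matrix with these rows.

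For each pair $u,v$, the comparator knows $yR\bmod3$, where $y$ equals $A_u-A_v$ on $W$ and is zero elsewhere. Consider the at most $(2n+1)^s$ vectors $z\in\{0,\pm1\}^n$ that are supported on at most $s$ nodes of $W$. Each such $z\ne y$ satisfies $zR\equiv yR\pmod3$ with probability $3^{-m}$.

For a suitable $m=O(s\log n)$, with probability $1-n^{-11}$ no such collision occurs for any pair. The comparator then learns whether $y$ has at most $s$ nonzeros, and recovers $y$ if it does. Call these pairs near.

Property 1 is immediate for $q=1$. Otherwise it holds with probability $1-n^{-11}$, by Chernoff bounds and a union bound over pairs. ∎

*Proof of Lemma 3.* We use the product form [IM08] of the estimator of [AMS99]. One random sign per node gives independent vectors $r,r'\in\{\pm1\}^n$, along with $Ar$ and $Br'$. For any $\sigma$, put $E=\sigma A-B\sigma$. Since $B$ is symmetric, the comparator can compute
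$$\xi=r'^\top Er=r'^\top\sigma(Ar)-(Br')^\top\sigma r.$$
We have $\mathbb E\xi^2=\|E\|_F^2=\operatorname{cost}(\sigma)$ and $\mathbb E\xi^4\le3\,\mathbb E\|Er\|_2^4\le9\|E\|_F^4$.

By Chebyshev's inequality, an average of $O(\varepsilon^{-2})$ copies of $\xi^2$ has relative error at most $\varepsilon/10$ with probability at least $3/4$. The median of $O(h+\log n)$ such averages fails with probability at most $2^{-h}/n$. A union bound over the list finishes the proof. ∎

## B Omitted Proofs of Section 4

*Proof of Lemma 12.* For each value $c$ of $F$, let $1_c$ be the indicator of $F=c$, and let $p_c>0$ be its mean. Using Fourier coefficients on the cube, define
$$w_j=\sum_cp_c^{-1}\sum_{|T|=j}\widehat{1_c}(T)^2,$$
and define $p'_{c'}$ and $w'_j$ from $F'$. Jensen's inequality gives
$$I(F(a);F'(ga)\mid g)\le\log_2\mathbb E_g\sum_{c,c'}\frac{\Pr[F(a)=c,\ F'(ga)=c'\mid g]^2}{p_c\,p'_{c'}}=\log_2\sum_{j=0}^m\frac{w_jw'_j}{\binom mj}.$$
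For the equality, expand each probability by Parseval's identity. The random signs cancel all cross terms in its square, and the random permutation averages over sets of equal size.

Hypercontractivity [Bon70] states that $\sum_T\delta^{|T|}\hat\phi(T)^2\le\|\phi\|_{1+\delta}^2$ for every real function $\phi$ on the cube and every $\delta\in[0,1]$. Hence, for $\delta\le1/2$,
$$\sum_j\delta^jw_j\le\sum_cp_c^{(1-\delta)/(1+\delta)}\le\sum_cp_c^{1-2\delta}\le4^{\delta\ell}.$$
Taking $\delta=j/\ell$ shows that $w_j\le(4\ell/j)^j$ for $1\le j\le\ell/2$. Also $w_0=1$. Multiplying each $1_c$ by the product of all coordinates gives the same upper bounds for $w_{m-j}$.

Put $\zeta=16\ell^2/m\le1/2$. The levels $0$ and $m$ contribute at most $2$ to the sum. For $1\le j\le\ell/2$, the levels $j$ and $m-j$ each contribute at most $\zeta^j$, for a total of at most $4\zeta$.

At the remaining levels, $\binom mj\ge(m/\ell)^{\ell/2}$. Parseval's identity gives $\sum_jw_j\le2^\ell$, and likewise for $w'$. So these levels contribute at most $(16\ell/m)^{\ell/2}\le\zeta$. The information is therefore at most $\log_2(2+5\zeta)\le1+4\zeta$. ∎

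*Proof of Lemma 13.* First consider a Markov chain $X-a-O$, where $a$ is a uniform sign. Let $\mu=\mathbb E[a\mid X]$ and $\nu=\mathbb E[a\mid O]$. The joint law of $(X,O)$ has density $1+\mu\nu$ relative to the product of its marginals. So in nats, $I(X;O)\le\mathbb E\mu^2\,\mathbb E\nu^2$. Pinsker's inequality gives $\mathbb E\mu^2\le2I(X;a)$ and $\mathbb E\nu^2\le2I(a;O)$, again in nats. Converting to bits,
$$I(X;O)\le3\,I(X;a)\,I(a;O).\tag{8}$$

Now fix $i$, let $a$ be row $i$ of $S$, and put $O_j=(V_j,S_{1j},\dots,S_{i-1,j})$. The pairs $(a_j,O_j)$ are independent and identically distributed. Let $\kappa_i=I(a_j;O_j)$. The chain rule down one column gives $\sum_i\kappa_i\le\ell$.

Given $a_{<j}$, the variables $O_{<j}$ are independent of $(U_i,O_j)$. Data processing and (8) then yield
$$\begin{aligned}I(U_i;O)&=\sum_jI(U_i,O_{<j};O_j)\le\sum_jI(U_i,a_{<j};O_j)\\&\le3\kappa_i\sum_jI(U_i,a_{<j};a_j)=3\kappa_i\,I(U_i;a)\le3\kappa_i\ell.\end{aligned}$$
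The variable $O$ determines $V$ and $U_{<i}$. Therefore $I(U_i;V\mid U_{<i})\le I(U_i;O)\le3\kappa_i\ell$. Summing over $i$ proves the lemma. ∎
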